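# Sharp Limits of Unbiased Variance Reduction in Gradient Exploration for Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Dueling Bandit Gradient Descent (DBGD) moves a linear ranker along a random direction whenever that direction wins an interleaved test. With $d$ features, the update, suitably scaled, has second moment of order $d$. Wang et al. (SIGIR 2019) project it onto the span of the $m$ examined documents, and claim that this keeps it unbiased and lowers the second moment to $m$. However, the examined documents depend on the direction being tested. We show that the projected update is therefore biased and can point the wrong way.

We then determine how much variance can be removed without bias under team-draft interleaving. An update rule may read the examined documents and the next $k$ documents in the candidate ranking. It must be bounded and have the mean of DBGD on every query. Its second moment is measured on queries whose documents are well separated. Fix the query size (at least 8), the examination depth and a small separation constant, and let the exploration step be at most half the norm of the ranker. Then the optimal second moment is
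$$\Theta(d),\qquad \Theta(\sqrt d),\qquad \Theta(\log d),\qquad \Theta(1)$$
for $k=0$, $k=1$, $k=2$ and $k\ge3$, respectively. For queries with up to $s$ documents, where $4m^2\le s<d$, the optimum for every $k\ge m+3$ is $\Theta(m\log s)$. An explicit gap-weighted projection attains all the rates with $k\ge1$.

## 1 Introduction

Online learning to rank improves a ranker from clicks. DBGD [1] does so by perturbing the current ranker at random, interleaving the two result lists, and stepping along the perturbation if users prefer it. The step is an unbiased estimate of a smoothed gradient [2], but its variance grows linearly with the number of features.

Wang, Kim, McCord-Snook, Wu and Wang [3] proposed to remove this variance after the test. Their Document Space Projection (DSP) keeps only the component of the perturbation that lies in the span of the examined documents. They argue that the discarded component cannot have affected the outcome. Their implementation also includes a few documents beyond the last click, in case the user examined those too.

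The argument treats the examined set as fixed. In a real test, a document is examined because it outscored documents that were not. The discarded component helps to decide those comparisons, so it carries part of the gradient. This raises the question that we answer: **how far past the examined documents must an update look to reduce variance without bias?**

Call the $k$ highest unexamined documents in the candidate ranking the *look-ahead*. Let $V_k$ be the least worst-case second moment, over $\rho$-separated queries, of a bounded rule that reads the examined documents and the look-ahead and is unbiased on every query. Queries have at most $s\ge8$ documents, of which at most $m$ are examined. Section 3.1 gives the full definitions.

Suppose that $\rho\le1/25$, that the exploration step $\delta$ and current ranker $w$ satisfy $\delta\le|w|/2$, and that $d$ is large. Theorems 3.5 and 4.1 give the following rates.

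| Look-ahead $k$ | $0$ | $1$ | $2$ | $\ge3$ |
|---|---|---|---|---|
| $V_k$ for fixed $m,s,\rho$ | $\Theta(d)$ | $\Theta(\sqrt d)$ | $\Theta(\log d)$ | $\Theta(1)$ |

The constants in the lower bounds are absolute. Those in the upper bounds are $O(m^3\rho^{-4}\log^2s)$. Thus the examined documents alone allow only a constant-factor gain over DBGD, and three more documents are necessary and sufficient to remove the dimension.

We also settle the dependence on $m$ and $s$ for longer look-ahead. If $\rho$ is constant, $4m^2\le s<d$ and $k\ge m+3$, then $V_k=\Theta(m\log s)$ (Theorem 4.4). In this range, a bound of $O(m)$ is out of reach even for a rule that reads every document.

These results concern the gradient estimate, and we claim no regret bound. The lower bounds for $k=1,2$ use exact unbiasedness, including on queries that are not separated. The lower bound for $k=0$ tolerates a constant bias. Some separation is necessary: with $k$ duplicate documents, the second moment returns to order $d$ (Corollary 4.2).

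## 2 Related Work

Earlier variants of DBGD test several directions at once [4] or restrict the directions before the test [5]. DSP [3] instead corrects the direction afterwards. Oosterhuis and de Rijke [6] showed that the utility assumptions behind the regret bound of DBGD cannot hold for linear rankers. We therefore work directly with rankings, team-draft interleaving [7] and clicks.

Projection is valid when the relevant subspace does not depend on the perturbation. Saha et al. [8] use such a subspace for losses that depend on a single known score. Liu et al. [9] prove unbiasedness of a projection that preserves all candidate scores in a retrieval problem. In our setting, projecting onto all the documents gives second moment at most $\min(s,d)$. StochasticRank [10] obtains bounded unbiased estimates from noise on individual scores, but it evaluates the ranking metric on alternative rankings using relevance labels.

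Several of our tools have precedents.

- Gradients of discontinuous integrands contain boundary terms [11]. Localized Malliavin weights [12] and warped-area sampling [13] convert them to interior terms by integration by parts, as our estimator does.
- Priority sampling [14] uses the first excluded item as a threshold. Jolly and Xavier [15] find a finite-variance threshold for a particular estimator of that kind under Plackett–Luce sampling.
- Our analysis of near ties uses the subsampling argument of Clarkson and Shor [16].
- Our lower bound combines a Cramér–Rao-type use of Cauchy–Schwarz with the fact that a null Lagrangian has a vanishing Euler–Lagrange expression [17]. We prove the version of this fact that we need.

To our knowledge, no earlier work determines the optimal variance over all unbiased rules with limited look-ahead.

## 3 Method

Section 3.1 defines the model and shows that DSP is biased. Section 3.2 gives our estimator, and Sections 3.3 and 3.4 prove its unbiasedness and variance bounds. Throughout, $C$, $c$ and $d_0$ are positive absolute constants, and $|\cdot|$ is the Euclidean norm.

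### 3.1 Problem Setup

A query contains at most $s\ge8$ documents, represented by vectors in the unit ball of $\mathbb R^d$. Duplicates are allowed, and score ties are broken by a fixed order that belongs to the query.

Let $u$ be uniform on the sphere of radius $\sqrt d$. The current ranker is $w$, and the candidate ranker is $w+\delta u/\sqrt d$, where $\delta>0$. The candidate thus sorts documents by the score
$$\sigma(x)=\langle x,\ \sqrt d\,w/\delta+u\rangle .$$

Team-draft interleaving builds a list in rounds. In each round a fair coin decides which ranker goes first, and each ranker then appends its best unplaced document.

The user reads the list from the top and examines at most $m$ positions. The probabilities of clicking and stopping may depend arbitrarily on the documents examined so far and on earlier clicks. This includes the cascade users of [3].

Let $Z=1$ if the candidate's picks receive strictly more clicks than the current ranker's, and let $Z=0$ otherwise. DBGD uses the update $Zu$, whose mean is
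$$G=\mathbb E[Zu].$$
Up to a positive factor, $G$ is the gradient of the smoothed win probability [1, 2]. In this scaling DBGD has second moment at most $d$, and the bound claimed in [3] is $m$. Since $|G|\le1/2$, the variance and the second moment of an unbiased estimate differ by at most $1/4$.

The *look-ahead* consists of the $k$ highest unexamined documents in the candidate ranking, or all unexamined documents if there are fewer than $k$. A **$k$-rule** is a bounded measurable $\mathbb R^d$-valued function $g$ of:

- the direction $u$;
- the features, teams and clicks of the examined documents, in order;
- the features of the look-ahead documents, in order.

The rule and its bound may depend on all problem parameters and on anything fixed before the query, including earlier documents. The rule is **unbiased** if $\mathbb Eg=G$ for every query and user.

For $0<\rho\le1$, a query is **$\rho$-separated** if each document is at distance at least $\rho$ from the affine hull of any three or fewer others. Define
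$$V_k=\inf_{\text{unbiased }k\text{-rules}}\ \ \sup_{\rho\text{-separated queries, users}}\mathbb E|g|^2 .$$
This quantity is nonincreasing in $k$, and DBGD gives $V_0\le d$.

The rule analyzed in [3] is the $0$-rule $ZPu$, where $P$ projects onto the span of the examined documents.

**Proposition 3.1.** *Let $d\ge2$. There are a two-document query and a user such that, whenever $|w_2|<\delta$, the mean DBGD update favors the more clicked document and the mean DSP update favors the less clicked one.*

*Proof.* Take $x=e_1/2$ and $y=(e_1+e_2)/2$. The user examines one position, and clicks $x$ with probability $0.9$ and $y$ with probability $0.4$. Under $w$, the score of $y$ exceeds that of $x$ by $w_2/2$.

Let $F$ be the event that the candidate ranks $y$ first. It is a nontrivial threshold event in $u_2$, so $\mathbb E[u1_F]=\mu e_2=-\mathbb E[u1_{F^c}]$ for some $\mu>0$. The candidate fills the first position with probability $1/2$. Hence
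$$G=-\frac{\mu}{4}e_2,\qquad \mathbb E[ZPu]=\frac{\mu}{10}(e_1+e_2).$$
The second coordinates have opposite signs. ∎

### 3.2 Gap-Weighted Projection

Our estimator averages projections of several depths, weighted by the gaps between consecutive scores. It then adds a term that compensates for the dependence of those weights on $u$.

**Algorithm 1: Gap-Weighted Projection with look-ahead $k\ge1$.**

1. If $Z=0$, return $0$.
2. If there are fewer than $k$ look-ahead documents, return the projection of $u$ onto the span of all the documents.
3. Let $y_0$ be the candidate's last examined pick, and let $y_1,\dots,y_k$ be the look-ahead. Set
$$\gamma_j=\sigma(y_0)-\sigma(y_j),\qquad \beta=\max(\gamma_k,d^{-1/2}).$$
4. Set $\lambda_j=(\gamma_{j+1}-\gamma_j)/\beta$ for $0\le j<k$, and set $\lambda_k=1-\gamma_k/\beta$.
5. For $0\le j<k$, let $P_j$ project onto the span of the examined documents and $y_1,\dots,y_j$. Set
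$$Q_j=I-P_j,\qquad v_j=Q_ju,\qquad M_j=\frac{|v_j|^2Q_j-v_jv_j^\top}{\operatorname{rank}Q_j-1}.$$
6. Return
$$g=\sum_{j<k}\big(\lambda_jP_ju+M_j\nabla\lambda_j\big)+\lambda_ku .$$

Gradients are taken in $u$ with the documents held fixed. Thus $\nabla\gamma_j=y_0-y_j$ and $\nabla\beta=1\{\gamma_k>d^{-1/2}\}\nabla\gamma_k$.

The weights $\lambda_j$ are nonnegative and sum to one. The unprojected direction is used only when $k+1$ scores nearly tie.

In the rest of Section 3 we assume $1\le k\le m+3$ and $d\ge4(m+3)$. Then $\operatorname{rank}Q_j-1\ge d/2$, so $\|M_j\|\le2$ and the rule is bounded.

### 3.3 Unbiasedness of Gradient Estimation

**Theorem 3.2.** *Algorithm 1 satisfies $\mathbb Eg=G$ for every $w$, $\delta$, query and user. No separation is needed.*

*Proof.* We begin with integration by parts on a sphere. Fix an orthogonal projection $P$ such that $Q=I-P$ has rank $n\ge2$. Given $Pu$, the vector $v=Qu$ is uniform on a sphere in the range of $Q$. On that sphere, the mean tangential gradient of a Lipschitz function $F$ equals the mean of $(n-1)Fv/|v|^2$. So for every bounded measurable $h$,
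$$\mathbb E[h(Pu)F(u)v]=\mathbb E\Big[h(Pu)\,\frac{|v|^2Q-vv^\top}{n-1}\,\nabla F(u)\Big].\tag{1}$$

Now fix a transcript $\mathcal T$ with $Z=1$. A transcript lists the examined documents, their teams and their clicks. Its probability given $u$ is a constant times the indicator of the event $E_{\mathcal T}$ that each examined candidate pick beats every other document not placed before it. It suffices to show that $\mathbb E[1_{E_{\mathcal T}}(g-u)]=0$, with $g$ evaluated at $\mathcal T$.

By transitivity, $E_{\mathcal T}$ consists of certain comparisons among examined documents, together with the condition that $y_0$ beats every unexamined document.

If step 2 applies, let $P$ be the projection used there. Then $E_{\mathcal T}$ depends only on $Pu$, and $\mathbb E[u\mid Pu]=Pu$ proves the claim.

Otherwise, fix $j<k$ and a set $J$ of $j$ unexamined documents. For unexamined $x$, put $\gamma(x)=\sigma(y_0)-\sigma(x)$. Define $\beta$ for every $u$ by using the $k$-th smallest of these values in place of $\gamma_k$. Let
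$$F_J=\frac1\beta\Big(\min_{x\notin J}\gamma(x)-\max_{x\in J}\gamma(x)\Big)_+,$$
where $x$ ranges over unexamined documents and an empty maximum is $0$. This function is locally Lipschitz.

Let $h_J$ indicate that the required comparisons among examined documents hold and that $y_0$ beats all of $J$. It depends only on the projection of $u$ onto the span of the examined documents and $J$. By construction,
$$h_JF_J=1\big\{E_{\mathcal T},\ \{y_1,\dots,y_j\}=J\big\}\,\lambda_j .$$
Outside finitely many hyperplanes, the ranking is locally constant and $\beta$ is smooth. So the same identity holds almost surely with $\nabla F_J$ and $\nabla\lambda_j$ in place of $F_J$ and $\lambda_j$.

Apply (1) and sum over $J$. This gives
$$\mathbb E\big[1_{E_{\mathcal T}}(M_j\nabla\lambda_j-\lambda_jv_j)\big]=0 .$$
Since $g-u=\sum_{j<k}(M_j\nabla\lambda_j-\lambda_jv_j)$, the claim follows. ∎

### 3.4 Variance Analysis

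The second moment is controlled by the last gap $\gamma_k$. Set $\gamma_k=\infty$ when the algorithm returns in step 1 or 2.

**Lemma 3.3.** *On every query,*
$$\mathbb E|g|^2\le C\Big((m+k)\log s+k\,\mathbb E\min(d,\gamma_k^{-2})\Big).$$

*Proof.* We bound the three parts of $g$ separately.

*Projections.* Every projection used is onto the span of at most $m+k$ documents, and there are at most $s^{m+k}$ such spans. A standard Gaussian vector is $u$ times an independent scalar of mean square one. By Jensen's inequality, each fixed projection $P$ therefore satisfies $\mathbb Ee^{|Pu|^2/4}\le2^{\operatorname{rank}(P)/2}$. Consequently,
$$\mathbb E\max_P|Pu|^2\le C(m+k)\log s.$$
This covers step 2 and the sum $\sum_{j<k}\lambda_jP_ju$.

*Unprojected term.* We have $|\lambda_ku|^2\le d\,1\{\gamma_k<d^{-1/2}\}\le\beta^{-2}$.

*Correction.* Write $n_j=\nabla\gamma_j$, so that $n_0=0$ and $|n_j|\le2$. Summation by parts gives
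$$\beta\sum_{j<k}M_j\nabla\lambda_j=\sum_{j=1}^{k-1}(M_{j-1}-M_j)n_j+M_{k-1}n_k-\sum_{j<k}\lambda_jM_j\nabla\beta .$$
The last two terms each have norm at most $4$.

In the first sum, indices with $P_j=P_{j-1}$ contribute nothing. For the others, write $P_j-P_{j-1}=o_jo_j^\top$ and $\xi_j=\langle o_j,u\rangle$, where the vectors $o_j$ are orthonormal. The numerators of $M_{j-1}$ and $M_j$ differ by
$$|v_j|^2o_jo_j^\top+\xi_j^2Q_j-\xi_j(o_jv_j^\top+v_jo_j^\top),$$
and their denominators differ by one. Hence $M_{j-1}-M_j=\mu_jo_jo_j^\top+R_j$, with $0\le\mu_j\le2$ and $\|R_j\|\le6|\xi_j|/\sqrt d+4/d$.

Orthogonality and $\sum_j|\xi_j|\le\sqrt{kd}$ now bound the first sum by $C\sqrt k$. The correction therefore has squared norm at most $Ck\beta^{-2}$, and $\beta^{-2}=\min(d,\gamma_k^{-2})$. ∎

Next we show that near ties are rare. A union bound would cost a power of $s$, which the following argument avoids. Put
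$$\eta(\tau)=\rho^{-2}\Big(\tau\sqrt{\log s}+\frac{\log s}{\sqrt d}\Big).$$

**Lemma 3.4.** *Let $j\in\{1,2,3\}$ and $\tau>0$. In a $\rho$-separated set of at most $s$ documents, the probability that the $j+1$ highest scores lie within $\tau$ of each other is at most $C\eta(\tau)^j$.*

*Proof.* First replace $u$ by a standard Gaussian vector $\zeta$. Let $N_\tau$ be the near-tie event, and put $X(\zeta)=\max_x|\langle x,\zeta\rangle|$. We claim that, for $R\ge1$ and measurable $B\subseteq N_\tau\cap\{X\le R\}$,
$$\Pr(\zeta\in B)\le C(R\tau/\rho^2)^j\,\Pr\big(\operatorname{dist}(\zeta,B)\le1\big).\tag{2}$$

Let $\Psi(\zeta)=\tau\log\sum_xe^{\sigma(x)/\tau}$. Its gradient is the mean of a document drawn with probability proportional to $e^{\sigma(x)/\tau}$. Its Hessian is $\Sigma/\tau$, where $\Sigma$ is the covariance of that draw.

On $N_\tau$, each of the $j+1$ largest weights is at least $1/e$ times the largest. After at most $j\le3$ independent draws, the next draw is therefore new with probability at least $1/(3e+1)$. So $j+1$ draws are distinct with probability at least $c$. When they are distinct, their differences from the first draw span a parallelepiped of $j$-volume at least $\rho^j$.

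By Cauchy–Binet, the expected squared volume is $(j+1)!\,S_j(\Sigma)$, where $S_j$ is the sum of the principal $j\times j$ minors. Thus $S_j(\Sigma)\ge c\rho^{2j}$ on $N_\tau$.

The map $\zeta\mapsto\zeta+\nabla\Psi(\zeta)/R$ is injective because $\Psi$ is convex, and it moves points by at most $1$. On $B$, its Jacobian is at least
$$S_j(\Sigma)/(R\tau)^j\ge c\big(\rho^2/(R\tau)\big)^j,$$
and it lowers the Gaussian density by a factor of at most $e^{3/2}$. Changing variables proves (2).

To return to the sphere, write $\zeta=ru/\sqrt d$, with $r=|\zeta|$ independent of $u$. Since $\mathbb E(r-\sqrt d)^2\le2$, we have $|r-\sqrt d|\le2$ with probability at least $1/2$. On that event, each score changes by at most $4X(\zeta)/\sqrt d$ between $u$ and $\zeta$, because $d\ge16$.

Let $R_i=2^{i+2}\sqrt{\log s}$. Let $B_i$ be the part of $N_{\tau+8R_i/\sqrt d}$ on which $R_{i-1}<X\le R_i$, with the lower constraint omitted for $i=0$. The probability in the lemma is at most $2\sum_{i\ge0}\Pr(\zeta\in B_i)$.

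For $i\ge1$, points within distance $1$ of $B_i$ have $X\ge2^i\sqrt{\log s}$. This has probability at most $2s^{1-4^i/2}$. By (2), the sum is at most
$$C\eta(\tau)^j\Big(1+\sum_{i\ge1}4^{ij}s^{1-4^i/2}\Big)\le C\eta(\tau)^j.\qquad∎$$

**Theorem 3.5.** *Let $d\ge4(m+3)$. For every $w$, $\delta$, user and $\rho$-separated query, Algorithm 1 satisfies*
$$\mathbb E|g|^2\le\frac{Cm^3\log^2s}{\rho^4}\times\begin{cases}\sqrt d,&k=1,\\ \log d,&k=2,\\ 1,&k=3.\end{cases}$$
*If $k=m+3$ and $s<d$, then $\mathbb E|g|^2\le C\rho^{-6}m\log s$.*

*Proof.* Independently of the test, keep each document with probability $1/(m+1)$. Lemma 3.4 applies to every possible sample.

Let $k\le3$, and condition on a test with $\gamma_k\le\tau$. With probability at least $e^{-1}(m+1)^{-k-1}$, the sample contains $y_0,\dots,y_k$ and no examined document other than $y_0$. Its top $k+1$ scores then lie within $\tau$. Therefore
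$$\Pr(\gamma_k\le\tau)\le Cm^{k+1}\eta(\tau)^k.$$

Put $\Lambda=\rho^{-2}\log s$. For $\tau\ge d^{-1/2}$ we have $\eta(\tau)\le2\Lambda\tau$. Hence
$$\mathbb E\min(d,\gamma_k^{-2})=\int_0^d\Pr(\gamma_k<t^{-1/2})\,dt\le\int_0^d\min\big(1,\ Cm^{k+1}\Lambda^kt^{-k/2}\big)\,dt .$$
For $k=1,2,3$, this is at most $Cm^2\Lambda\sqrt d$, $Cm^3\Lambda^2\log d$ and $Cm^{8/3}\Lambda^2$, respectively.

Now let $k=m+3$. The sample contains no examined document and exactly four look-ahead documents with probability at least
$$e^{-2}\binom{m+3}{4}(m+1)^{-4}\ge c.$$
Hence $\Pr(\gamma_k\le\tau)\le C\eta(\tau)^3$, and integration gives
$$\mathbb E\min(d,\gamma_k^{-2})\le C\Big(\frac{\log s}{\rho^4}+\frac{\log^3s}{\rho^6\sqrt d}\Big)\le\frac{C\log s}{\rho^6}.$$
Lemma 3.3 completes both cases. ∎

### 3.5 Practical Treatments

Algorithm 1 needs neither $s$ nor $\rho$. Its cost is dominated by one Gram–Schmidt pass over at most $m+k$ vectors.

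If the stopping position is unobserved, one can treat the first $m$ positions as examined. A user who has stopped is equivalent to one who continues without clicking, so all the guarantees remain valid.

Our $k$ counts documents in the candidate ranking, whereas the parameter $k$ of [3] counts displayed positions. The look-ahead always lies within the next $2k+1$ positions of the full interleaved list.

## 4 Lower Bounds

This section answers three questions.

- **Q1:** Can the examined documents alone reduce the order of the variance?
- **Q2:** Are $\sqrt d$ and $\log d$ optimal for one and two look-ahead documents?
- **Q3:** Can a rule that reads every document beat $m\log s$?

The next theorem answers the first two. Its proof occupies Sections 4.1–4.3.

**Theorem 4.1.** *Let $m\ge1$, $s\ge8$, $\rho\le1/25$, $0<\delta\le|w|/2$ and $d\ge d_0$. Then*
$$V_0\ge cd,\qquad V_1\ge c\sqrt d,\qquad V_2\ge c\log d,$$
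*and $V_k\ge c$ for every $k$.*

### 4.1 Setup of the Hard Instances

**• Coordinates.** Choose coordinates $0,\dots,d-1$ with $w$ along coordinate $0$. Write $u=(u_0,\bar u)$, and set
$$L=\frac{\sqrt d\,|w|}{\delta}\ge2\sqrt d,\qquad z=\frac{L}{L+u_0}\,\bar u .$$
The factor $L/(L+u_0)$ lies in $[2/3,2]$, so $|z|\le2\sqrt d$.

Identify $a=(a_0,p)\in\mathbb R\times\mathbb R^{d-1}$ with the affine function $a(z)=a_0+\langle p,z\rangle$ and with the document $x_a=-(a_0/L,\,p)$. Then
$$\sigma(x_a)=-(1+u_0/L)\,a(z).$$
The candidate therefore ranks documents in increasing order of $a(z)$. Let $\mathcal A$ be the open set on which $p\ne0$ and $|x_a|<1$.

**• Queries.** The query $[a^1,\dots,a^n]$ contains the *competitors* $a^i\in\mathcal A$, a *target* equal to the zero vector, and a *decoy* with affine function $z_2/4$. The current ranker gives the target and the decoy equal scores. We put the decoy earlier in the tie order, so the current ranker never puts the target first.

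**• Users.** Both of our users examine only the first position. One clicks exactly when the target is there, and the other never clicks. Up to null events, their observations differ exactly when the candidate picks first, $z_2>0$, and every competitor is positive at $z$. On that event, the look-ahead is determined by $u$ and the $k$ lowest competitors.

Fix a $k$-rule, and let $V$ be its worst-case second moment on $\rho$-separated queries. On the event just described, subtract its output without the click from its output with the click. Keep the last $d-1$ coordinates and multiply by $1\{z_2>0\}$. Call the result $\Delta(u;a^1,\dots,a^k)$, where the arguments are the $k$ lowest competitors in order. Put $Y=\bar u\,1\{z_2>0\}$.

Subtracting the unbiasedness equations of the two users gives, for $k\le n\le6$,
$$\mathbb E\big[(\Delta-Y)\,1\{\min_ia^i(z)>0\}\big]=0 .\tag{3}$$
If the query is $\rho$-separated, we also have
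$$\mathbb E\big[|\Delta|^2\,1\{\min_ia^i(z)>0\}\big]\le8V.\tag{4}$$

### 4.2 Examined Documents Alone

Let $k=0$, so that $\Delta$ depends only on $u$. Use one competitor $a(z)=\langle\theta,z\rangle/4$, where $\theta$ is a unit vector supported on coordinates $3,\dots,d-1$. This query is $1/25$-separated.

Since $\mathbb Eu_3^2=1$ and $\mathbb Eu_3^4\le3$, Hölder's inequality gives
$$\mathbb E\big[\langle Y,\theta\rangle1\{\langle\theta,z\rangle>0\}\big]=\tfrac14\mathbb E|u_3|\ge\frac1{4\sqrt3}>\frac17 .\tag{5}$$
For the clicking user, this implies $|G|\ge1/14$. Hence $V_k\ge c$ for every $k$.

Now draw $\theta$ uniformly. For each fixed $z$,
$$\big|\mathbb E_\theta[\theta\,1\{\langle\theta,z\rangle>0\}]\big|\le(d-3)^{-1/2}.$$
Take the inner product of (3) with $\theta$, average over $\theta$, and use (5). This gives $\mathbb E|\Delta|\ge\sqrt{d-3}/7$. Applying (4) to $\theta$ and $-\theta$ gives $\mathbb E|\Delta|^2\le16V$. Thus $V_0\ge cd$.

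The same argument tolerates bias, and it shows why separation is needed.

**Corollary 4.2.** *Let $0<\delta\le|w|/2$, $d\ge d_0$ and $k\ge0$. If a $k$-rule has $|\mathbb Eg-G|\le1/40$ for all users and all queries with at most $k+3$ documents, then $\mathbb E|g|^2\ge cd$ for some such query and user.*

*Proof.* Add $k$ copies of the target, placed after it in the tie order. When the target is first, the copies form the look-ahead, so $\Delta$ again depends only on $u$. The left side of (3) now has norm at most $4/40$. Repeat the argument with $1/7-1/10$ in place of $1/7$, and with $V$ the largest second moment over these instances. ∎

### 4.3 One and Two Look-Ahead Documents

Equation (3) holds for every set of competitors, so it is preserved when we perturb that set. We use this to find a linear functional of $\Delta$ that is large for every unbiased rule. Cauchy–Schwarz and (4) then bound $V$ from below.

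**• Test densities.** Fix a smooth probability density $\omega$ supported on $[-\eta_0,\eta_0]$, where $\eta_0$ is a small absolute constant. Write $p=(p_1,p_2,p')$, with $p'\in\mathbb R^{d-3}$.

Let $\pi$ be the density of $p$ when $p_1$, $p_2$ and $|p'|-1/4$ are independent with density $\omega$, and the direction of $p'$ is independent and uniform. Let $\tilde\pi$ be its translate by $e_1/4$. Both densities are supported in $|p|\le0.4$.

Set $K=\pi+\operatorname{div}(p\pi)$, and define $\tilde K$ from $\tilde\pi$ in the same way. For either density,
$$\int\nabla\pi=0,\qquad\int K=1,\qquad\int|\nabla\pi|\le Cd,\qquad\int|K|\le C.\tag{6}$$
To check the two inequalities, put $r=|p'|$. The radial factor of $\pi$ is $\omega(r-1/4)\,r^{-(d-4)}$, and differentiating it costs a factor $O(d)$. The radial part of the divergence is $r^{-(d-4)}\partial_r(r^{d-3}\pi)$, in which no such factor appears.

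**• Separation.** Let $a=(a_0,p)$ and $b=(b_0,q)$ belong to $\mathcal A$, with $p\in\operatorname{supp}\pi$ and $q\in\operatorname{supp}\tilde\pi$. Then $[a]$ and $[a,b]$ are $1/25$-separated.

To see this, drop coordinate $0$, which cannot increase distances. Up to a common sign and errors $O(\eta_0)$, the documents become
$$0,\quad e_2/4,\quad\theta/4,\quad(e_1+\theta')/4,$$
where $\theta,\theta'$ are unit vectors orthogonal to $e_1,e_2$. These span a parallelepiped of volume at least $1/64$, and all squared pairwise distances are at most $5/16$. Every height of the tetrahedron is therefore at least $1/20-O(\eta_0)\ge1/25$.

**• Densities of the gaps.** For $d\ge10$, any three orthonormal coordinates of $u$ have joint density at most
$$C(1-|y|^2/d)_+^{(d-5)/2}\le Ce^{-|y|^2/4}.$$
Apply this to $u_0$ and the plane spanned by $p,q$. The eigenvalues of the Gram matrix of $p,q$, and the factor $L/(L+u_0)$, lie between positive absolute constants. So $A=a(z)$ has density at most $Ce^{-ca_0^2}$ on $[0,1]$. Similarly, $(A,B)=(a(z),b(z))$ has density at most $Ce^{-c(a_0^2+b_0^2)}$ on $[0,1]^2$.

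For any bounded $F$ that vanishes on $(1,\infty)$, it follows that
$$\int\Big(\mathbb E\big[F(A)^2\,1\{A>0\}\big]\Big)^{1/2}da_0\le C\Big(\int_0^1F(t)^2\,dt\Big)^{1/2},\tag{7}$$
$$\iint\Big(\mathbb E\big[F(B)^2\,1\{0<A<B\}\big]\Big)^{1/2}da_0\,db_0\le C\Big(\int_0^1F(t)^2\,t\,dt\Big)^{1/2}.\tag{8}$$

The following lemma is the main step. Write $a\wedge a'$ for whichever of the two affine functions is lower at $z$.

**Lemma 4.3.** *Let $H(u;a)\in\mathbb R^{d-1}$ be bounded and measurable, and suppose that $\mathbb EH(u;a\wedge a')=0$ for all $a,a'\in\mathcal A$. For $\nu\in\mathbb R^{d-1}$ and smooth functions $\chi,\psi$ supported in $[-1,1]$, define*
$$\Xi(z,a)=\psi(a(z))\,\nabla\pi(p)+K(p)\big(\chi'(a(z))\,\nu+\psi'(a(z))\,z\big).$$
*Then*
$$\int\mathbb E\langle H(u;a),\Xi(z,a)\rangle\,da=0.\tag{9}$$
*Moreover, for every fixed $z$ and $t$,*
$$\int1\{a(z)>t\}\,\Xi(z,a)\,da=-\chi(t)\,\nu-\psi(t)\,z.\tag{10}$$
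*Both statements also hold with $\tilde\pi,\tilde K$ in place of $\pi,K$.*

*Proof.* For $|z|\le2\sqrt d$, the field $\Xi$ vanishes unless $p\in\operatorname{supp}\pi$ and $|a_0|\le1+0.8\sqrt d\le0.6L$. So the integral in (9) is over a compact subset of $\mathcal A$.

Let $W\in C_c^\infty(\mathcal A)$, and let $\ell$ be a nonzero affine function. For $\varepsilon>0$, almost surely,
$$a\wedge(a+\varepsilon\ell)=a+\varepsilon\ell\,1\{\ell(z)<0\}.$$
For small $\varepsilon$, integrate the hypothesis for this pair against $W(a)$. Then translate $a$, separately for each $u$. This yields
$$\mathbb E\int H(u;a)\,W\big(a-\varepsilon\ell\,1\{\ell(z)<0\}\big)\,da=0.$$
We may differentiate at $\varepsilon=0$, because only the smooth function $W$ depends on $\varepsilon$. Define
$$\mathcal D\Phi=\partial_{a_0}\Phi+\sum_l(\partial_{p_l}-z_l\partial_{a_0})\,\partial_{z_l}\Phi .$$
The derivative gives
$$\mathbb E\int H(u;a)\,\mathcal D\Phi(z,a)\,da=0\tag{11}$$
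for $\Phi(z,a)=\min(\ell(z),0)\,W(a)$.

We now extend (11) by linearity. Call $\min(\ell,0)$ a hinge. On the bounded range of $z$, an affine function is a difference of two hinges. By Taylor's formula, each power $\langle v,z\rangle^n$ is an affine function plus an integral of hinges, and this representation can be differentiated once. Such powers span the polynomials. Hence (11) holds whenever $\Phi$ is a polynomial in $z$ with coefficients in $C_c^\infty(\mathcal A)$.

Next consider
$$\Phi_i=\big(\chi(a(z))\,\nu_i+\psi(a(z))\,z_i\big)\,\pi(p).$$
It is unchanged if we multiply it by a smooth cutoff in $a_0$ that equals $1$ on $[-0.6L,0.6L]$ and is supported in $[-0.7L,0.7L]$. Keep this cutoff, and approximate $\chi$ and $\psi$ by polynomials in $C^2$ on a large compact interval. In the limit, (11) holds for $\Phi_i$.

The operators $\partial_{p_l}-z_l\partial_{a_0}$ annihilate $a(z)$. Therefore
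$$\mathcal D\Phi_i=(\chi'\nu_i+\psi'z_i)\big(\pi+\operatorname{div}(p\pi)\big)+\psi\,\partial_i\pi=\Xi_i .$$
Taking coordinate $i$ of (11) and summing over $i$ proves (9).

For (10), change variables from $(a_0,p)$ to $(a(z),p)$, and use the two equalities in (6). ∎

In both cases below we take $\psi(0)=1$ and use
$$\mathbb E\langle Y,z\rangle\ge\tfrac23\,\mathbb E\big[|\bar u|^21\{u_2>0\}\big]=\frac{d-1}{3}.$$

**Proof of Theorem 4.1 for $k=1$.** By (3) for the queries $[a,a']$, the function
$$H(u;a)=(\Delta(u;a)-Y)\,1\{a(z)>0\}$$
satisfies the hypothesis of Lemma 4.3. Take $\chi=0$, so that the test field is
$$\Xi_1=\psi(A)\,\nabla\pi(p)+K(p)\,\psi'(A)\,z.$$
Equations (9) and (10) give
$$\int\mathbb E\big[\langle\Delta(u;a),\Xi_1\rangle\,1\{A>0\}\big]\,da=-\mathbb E\langle Y,z\rangle .\tag{12}$$

For each $a$, apply Cauchy–Schwarz and use (4) for the separated query $[a]$. Then integrate, using (6), (7) and $|z|\le2\sqrt d$. We obtain
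$$d\le C\sqrt V\Big(d\,\|\psi\|_{L^2[0,1]}+\sqrt d\,\|\psi'\|_{L^2[0,1]}\Big).$$

Choose $\psi(t)=\psi_0(\sqrt d\,t)$, where $\psi_0$ is a fixed smooth bump supported in $[-1,1]$ with $\psi_0(0)=1$. The two norms are $O(d^{-1/4})$ and $O(d^{1/4})$. Hence $V\ge c\sqrt d$. ∎

**Proof of Theorem 4.1 for $k=2$.** In the query $[a,a,a',a']$, the two lowest competitors are copies of each other. So the derivation of (12) applies with $\Delta(u;a,a)$ in place of $\Delta(u;a)$.

We have no variance bound for observations with duplicates. A second use of the lemma transfers the identity to separated observations.

Fix $a\in\mathcal A$, and subtract (3) for $[a,a,b,b,b',b']$ from (3) for $[a,b,b,b',b']$. The two lowest competitors differ between these queries only when $a$ is strictly below both $b$ and $b'$. Therefore
$$H(u;b)=\big(\Delta(u;a,b)-\Delta(u;a,a)\big)\,1\{0<a(z)<b(z)\}$$
satisfies the hypothesis of Lemma 4.3 in the variable $b$.

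Apply the lemma with density $\tilde\pi$, and with $(\nu,\chi,\psi)$ replaced by $(\nabla\pi(p),\ \psi,\ K(p)\psi')$. The test field becomes
$$\Xi_2=\psi'(B)\big(K(p)\nabla\tilde\pi(q)+\tilde K(q)\nabla\pi(p)\big)+K(p)\tilde K(q)\,\psi''(B)\,z .$$
By (10), $\int1\{B>A\}\,\Xi_2\,db=-\Xi_1$. Integrating (9) over $a$ and using the duplicate version of (12) gives
$$\iint\mathbb E\big[\langle\Delta(u;a,b),\Xi_2\rangle\,1\{0<A<B\}\big]\,db\,da=\mathbb E\langle Y,z\rangle .\tag{13}$$

Only the separated queries $[a,b]$ occur in (13). Cauchy–Schwarz, (4), (6) and (8) give
$$d\le C\sqrt V\left(d\Big(\int_0^1\psi'(t)^2\,t\,dt\Big)^{1/2}+\sqrt d\Big(\int_0^1\psi''(t)^2\,t\,dt\Big)^{1/2}\right).$$

Let $\psi_1$ be a fixed smooth function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $t>0$, put
$$\psi(t)=\psi_1\Big(\frac{2\log(1/t)}{\log d}\Big).$$
This equals $1$ near $0$, so it extends to a smooth function supported in $[-1,1]$.

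On $[0,1]$, its derivatives vanish below $d^{-1/2}$. They satisfy $|\psi'(t)|\le C/(t\log d)$ and $|\psi''(t)|\le C/(t^2\log d)$. The two integrals are thus at most $C/\log d$ and $Cd/\log^2d$. Hence $V\ge c\log d$, which completes the proof of Theorem 4.1. ∎

### 4.4 Reading Every Document

**Theorem 4.4.** *Let $\max(8,4m^2)\le s<d$, $d\ge d_0$ and $0<\rho\le1$. For every $w$, $\delta$ and $k$, we have $V_k\ge cm\log s$. Consequently, for $k\ge m+3$,*
$$cm\log s\le V_k\le C\rho^{-6}m\log s .$$

*Proof.* The upper bound follows from Theorems 3.2 and 3.5 and monotonicity in $k$.

For the lower bound, take orthonormal documents $x_1,\dots,x_s$ orthogonal to $w$, with ties broken by index. This query is $1$-separated. Put $n=\lceil m/2\rceil$, and let every user examine exactly $2n-1$ positions.

Call the examined list *good* if it contains $n$ documents of index greater than $m$. The current ranker's examined picks all have index at most $m$. In a good list, those $n$ documents are therefore exactly the candidate's picks, and one of them is in the last position. Let $\theta$ be their sum divided by $\sqrt n$. This is a unit vector determined by the list.

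The list is good if the candidate goes first in round $n$ and its top $m$ documents all have index greater than $m$. Thus
$$\Pr(\text{good})\ge\tfrac12(1-m^2/s)\ge\tfrac38.$$

Let $\Delta$ now be the output of the rule with a single click in the last position, minus its output with no clicks. Compare the user who never clicks with one who clicks the last position only on a specified good list. Unbiasedness shows that $\Delta$ and $u$ have the same conditional mean given that list.

Each examined candidate pick has score at least $u_{(m)}$, the $m$-th largest score. By exchangeability, the sorted scores are independent of the ranking, and hence of the list. Therefore
$$\mathbb E[\langle\Delta,\theta\rangle1_{\rm good}]=\mathbb E[\langle u,\theta\rangle1_{\rm good}]\ge\sqrt n\,\Pr(\text{good})\,\mathbb Eu_{(m)}\ge c\sqrt{m\log s}.$$
The last step uses the standard fact that the $m$-th largest of $s$ independent standard Gaussians has mean at least $c\sqrt{\log s}$ when $m\le\sqrt s/2$. This transfers to $u$ because a standard Gaussian vector is $u$ times an independent positive scalar of mean at most one.

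Finally, the second-moment bounds for the user who never clicks and the user who always clicks the last position give $\mathbb E|\Delta|^2\le4V$. Cauchy–Schwarz yields $V\ge cm\log s$. ∎

## 5 Conclusion

Projection onto the examined documents loses the part of the gradient that decides which documents get examined. On separated queries of fixed size, the best unbiased replacement has second moment of order $d$, $\sqrt d$, $\log d$ and $1$ with zero, one, two and three look-ahead documents. For constant separation and $4m^2\le s<d$, a look-ahead of $m+3$ already attains the order $m\log s$ that is optimal with every document visible.

Three questions remain open. We have not determined the best dependence on $m$, $s$ and $\rho$ when $k$ is $1$, $2$ or $3$. For $k=1,2$, we do not know the sharp trade-off when a small bias is allowed. We have also run no experiments, so the effect of the correction on benchmark collections is untested.
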